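# Sharp thresholds for saddle point trapping in the hybrid FR-DY conjugate gradient algorithm with application in random initialization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid FR-DY conjugate gradient method of Abubakar, Kumam, Malik, Chaipunya and Ibrahim has a safeguard parameter $\lambda$ and a truncation parameter $\bar t$. We study how far its first-order convergence theory can be extended to the avoidance of strict saddle points. Under the Wolfe conditions with parameters $\vartheta<1/2$ and $\sigma$, the basin of every strict saddle of every $C^2$ function has density zero at the saddle, for all choices of steps, if and only if $\bar t\le\max\{\lambda,(1-\sigma)/\sigma\}$. Above this threshold, a fixed periodic choice of strong Wolfe steps converges to the saddle of a coercive quartic in $n$ variables with probability at least $1-2e^{-cn}$, for a uniform random start in a fixed ball. Under the Armijo-type search with $\vartheta\le\lambda^2/2$, saddles of all functions $\phi(u)-\nu z^2/2$ are avoided from almost every start if and only if $\bar t\le\lambda$. Above that threshold, there is a $C^2$-open set of coercive functions of two variables on which the method converges to a nondegenerate saddle from every start outside the unit disk. This also holds for the published values $\bar t=0.3$, $\lambda=0.01$, with any $\vartheta<1/2$ and any backtracking factor in $[0.5,0.99]$.

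**Keywords:** unconstrained optimization; hybrid three-term conjugate gradient method; strict saddle point; line search; counterexample

## 1. Introduction

In this paper, we examine the limit points of a conjugate gradient (CG) method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable and $g=\nabla f$. A stationary point is a *strict saddle* if the Hessian there has a negative eigenvalue. With $g_k=g(x_k)$, the iterations have the form

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_0=-g_0,\quad d_k=-\tau_kg_k+\beta_kd_{k-1}. \tag{1.2}$$

The Fletcher-Reeves (FR) [7] and Dai-Yuan (DY) [3] methods have $\tau_k=1$. Abubakar et al. [1] combined them into a method called HTT, and added a multiple of $g_k$ that imitates the third term of the memoryless BFGS direction. They proved that the directions satisfy sufficient descent and a trust region bound for any line search. They also obtained $\liminf\|g_k\|=0$ under Wolfe and Armijo-type searches [1, Theorems 2.6 and 2.8].

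For many methods, such a conclusion can be strengthened to exclude strict saddles. Lee et al. [8] proved that gradient descent with a small constant step avoids them from almost every start. O'Neill and Wright [11] treated the heavy-ball method. Muşat and Boumal [9] proved avoidance for gradient descent with a stabilized backtracking search and a generic initial step.

Several negative results are also known. Du et al. [6] showed that escape can take exponential time. Convergence to a saddle with positive probability was shown by Nouiehed et al. [10] in the presence of constraints, and by Davis and Drusvyatskiy [5] for an objective that is not $C^2$. Newton's method is attracted to saddles because it divides by negative curvatures; see Dauphin et al. [4]. A related use of sign reversal, in min-max problems, is the negative stepsizes of Shugart and Altschuler [12]. The example closest to ours is [9, Remark 6], where one unit gradient step sends an open set exactly onto a saddle. That effect disappears when the step is perturbed. We know of no published result on the behavior of HTT at saddles.

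Motivated by these works, we show that the third term of HTT can make a nondegenerate saddle attract an open set of starting points. The attraction takes infinitely many steps and survives perturbation of $f$. Its cause is that $\tau_k$ can be negative while $d_k$ remains a direction of sufficient descent. Section 2 gives the thresholds, first for Wolfe steps with $\vartheta<1/2$ and then for the Armijo-type search with $\vartheta\le\lambda^2/2$. Section 3 relaxes the latter restriction for the parameters used in [1]. Section 4 applies the results to random initialization.

## 2. Algorithm and theoretical results

We first recall the method. Let $\lambda>0$, $0\le\bar t<1$ and $y_{k-1}=g_k-g_{k-1}$. HTT is the iteration (1.2) with

$$w_k=\max\{\lambda\|d_{k-1}\|\|g_k\|,\ d_{k-1}^Ty_{k-1},\ \|g_{k-1}\|^2\},\qquad m_k=-\frac{g_k^Td_{k-1}}{w_k}, \tag{2.1}$$

$$t_k=\min\Big\{\bar t,\ \max\Big\{0,\ \frac{g_k^T(y_{k-1}-s_{k-1})}{\|g_k\|^2}\Big\}\Big\}, \tag{2.2}$$

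$$\beta_k=(1+m_k)\frac{\|g_k\|^2}{w_k},\qquad \tau_k=1-t_km_k. \tag{2.3}$$

These are the formulas as used in Remark 2.1 and Lemmas 2.3 and 2.7 of [1], where $t_km_k$ is denoted by $\gamma_k$. A run stops if $g_k=0$.

The Wolfe conditions, with $0<\vartheta<\sigma<1$, are

$$f(x_{k+1})\le f(x_k)+\vartheta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

The strong Wolfe conditions also require $g_{k+1}^Td_k\le-\sigma g_k^Td_k$. The Armijo-type search, with $\vartheta,\rho\in(0,1)$, takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$f(x_k+\alpha_kd_k)\le f(x_k)-\vartheta\alpha_k^2\|d_k\|^2. \tag{2.5}$$

**Lemma 2.1.** *Let $r_k=-g_k^Td_k/\|g_k\|^2$ and $\Gamma=(1+1/\lambda)^2$. For $k\ge1$,*

$$r_k=1+(1-t_k)m_k+m_k^2\ge\tfrac34,\qquad \|d_k\|\le\Gamma\|g_k\|,\qquad\beta_k>0. \tag{2.6}$$

*Moreover, $\tau_k\ge0$ if $\bar t\le\lambda$, or if (2.4) holds and $\bar t\le(1-\sigma)/\sigma$.*

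*Proof.* The first two estimates are from [1]. They follow from (2.3) and the bounds $|m_k|\le1/\lambda$ and $w_k\ge\lambda\|d_{k-1}\|\|g_k\|$. Since $w_k\ge d_{k-1}^Ty_{k-1}>g_k^Td_{k-1}$, we have $m_k>-1$, and hence $\beta_k>0$.

Suppose that (2.4) holds and $m_k>0$. Then $g_k^Td_{k-1}=\ell g_{k-1}^Td_{k-1}$ with $0<\ell\le\sigma$, so $m_k\le\ell/(1-\ell)\le\sigma/(1-\sigma)$. The two upper bounds on $m_k$ give the last assertion. □

**Theorem 2.2.** *Suppose that (2.4) is used with $\bar t\le\max\{\lambda,(1-\sigma)/\sigma\}$, or that (2.5) is used with $\bar t\le\lambda$.*

*(a) If $f(u,z)=\phi(u)-\nu z^2/2$ on $\mathbb R^{n-1}\times\mathbb R$ with $\nu>0$, then no run with $z_0\ne0$ converges to a stationary point.*

*(b) Let $x^*$ be a strict saddle of $f\in C^2$, and let $v$ be a unit eigenvector of $\nabla^2f(x^*)$ with eigenvalue $-\nu<0$. For each $\epsilon>0$ there is $R>0$ such that every run with*

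$$0<\|x_0-x^*\|\le R,\qquad |v^T(x_0-x^*)|\ge\epsilon\|x_0-x^*\|$$

*reaches a value below $f(x^*)$. Hence the set of starting points from which a run converges to $x^*$ has density zero at $x^*$.*

*Proof.* By Lemma 2.1, $d_k$ is a nonnegative combination of $-g_0,\dots,-g_k$. In (a), induction then shows that $z_k$ keeps its sign and $|z_k|\ge|z_0|$.

For (b), assume that $x^*=0$, $f(0)=0$ and $v^Tx_0\ge\epsilon\delta$, where $\delta=\|x_0\|$. Let $L$ be a Lipschitz constant of $g$ on the unit ball, and put $R_1=1/(1+\Gamma L)$.

If $\|x_k\|\le R_1$, the segment from $x_k$ to $x_k+d_k$ lies in that ball. Then (2.4) gives $\alpha_k\ge\min\{1,3(1-\sigma)/(4L\Gamma^2)\}$, and (2.5) gives $\alpha_k\ge\min\{1,3\rho/(4(L+\vartheta)\Gamma^2)\}$. By (2.6) and the decrease condition, there is in both cases a constant $c>0$ such that

$$\|s_k\|\ge c\|g_k\|,\qquad f(x_k)-f(x_{k+1})\ge c\|g_k\|\|s_k\|. \tag{2.7}$$

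Put $C=1+L/(c\nu\epsilon)$. For small $\delta$ we have $C\delta\le R_1$, and $|v^Tg(x)+\nu v^Tx|\le\nu\epsilon\delta/2$ whenever $\|x\|\le C\delta$.

Suppose that $f(x_k)\ge0$ throughout the run. We claim that $\|x_k\|\le C\delta$ and $v^Tx_k\ge\epsilon\delta$ for all $k$. If this holds up to $k$, then $-v^Tg_j\ge\nu\epsilon\delta/2$ for $j\le k$. Thus the run continues, $v^Td_k\ge0$, and

$$\sum_{j\le k}\|s_j\|\le\frac{2f(x_0)}{c\nu\epsilon\delta}\le(C-1)\delta.$$

This proves the claim for $k+1$. The run is therefore infinite and has finite length, which contradicts $\|s_j\|\ge c\nu\epsilon\delta/2$.

Finally, the fraction of a ball about $0$ occupied by $\{|v^Tx|<\epsilon\|x\|\}$ tends to zero with $\epsilon$. □

**Remark 2.3.** Part (b) has to be local. If $\vartheta\le1/2$, the unit first step in the example of [9, Remark 6] satisfies (2.4) and (2.5), for any $\bar t$ and $\lambda$.

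Next, we prepare the converse results. To select Wolfe steps, we fix a periodic sequence $\{\ell_k\}$ with $|\ell_k|<\sigma$ and $\ell_k>2\vartheta-1$. We let $\alpha_k$ be the smallest positive solution of

$$g(x_k+\alpha_kd_k)^Td_k=\ell_k\,g_k^Td_k. \tag{2.8}$$

A *state* is a pair $(x,d)$ with $g(x)^Td<0$, and an iteration maps $(x_k,d_k)$ to $(x_{k+1},d_{k+1})$. We call an iteration *regular* if $g_{k+1}\ne0$ and one of the following holds:

- it uses (2.5), and each test performed holds or fails strictly;
- it uses (2.8) on a quadratic with positive curvature along $d_k$.

Near a regular iteration, the new state depends continuously on the old state and on $f$, measured in the $C^2$ norm on a large ball. In the first case the step size is locally constant. In the second, the left side of (2.8) remains strictly increasing in the step size on an interval from $0$ to beyond the root.

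On a quadratic, (2.8) gives $f(x_{k+1})-f(x_k)=\frac12(1+\ell_k)\alpha_kg_k^Td_k$. So the strong Wolfe conditions hold strictly and persist under small perturbations.

**Lemma 2.4.** *Let $q(x)=\frac12x^THx$, and let $\Omega$ be a compact set of states in $\Sigma=\{(x,d):\|x\|=1\}$. Suppose that, from each state in $\Omega$, the next $P$ iterations on $q$ are regular and end at $(x^+,d^+)$ with*

$$\|x^+\|<1,\qquad (x^+,d^+)/\|x^+\|\in\operatorname{int}_\Sigma\Omega. \tag{2.9}$$

*For (2.8), $P$ is the period and states are taken at a fixed phase. Then there is $\eta>0$ with the following property. If $g(x^*)=0$ and $\|\nabla^2f-H\|\le\eta$ on the ball of radius $R$ about $x^*$, then any run on $f$ that reaches $(x^*+\delta x,\delta d)$, with $(x,d)\in\Omega$ and $0<\delta\le\eta R$, is infinite and converges R-linearly to $x^*$.*

*Proof.* The method and both step rules commute with the rescaling

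$$f_\delta(x)=\big(f(x^*+\delta x)-f(x^*)\big)/\delta^2. \tag{2.10}$$

The value and gradient of $f_\delta$ vanish at $0$, and $\|\nabla^2f_\delta-H\|\le\eta$ on the ball of radius $1/\eta$. By continuity and compactness, (2.9) holds for all such $f_\delta$ when $\eta$ is small. Moreover, $\|x^+\|$ stays below a fixed number less than one, and the intermediate iterates stay bounded. Replace $\delta$ by $\delta\|x^+\|$ and repeat. □

We now show that the Wolfe threshold in Theorem 2.2(b) is exact.

**Theorem 2.5.** *Let $\vartheta<1/2$ and $\bar t>\max\{\lambda,(1-\sigma)/\sigma\}$. There are $h,\nu>0$ and a periodic sequence $\{\ell_k\}$ with the following property. For any $n_+,n_-\ge1$, put $H=\operatorname{diag}(hI_{n_+},-\nu I_{n_-})$. There are $\eta,\epsilon>0$ such that, whenever*

$$f\in C^2,\qquad g(0)=0,\qquad\|\nabla^2f(0)-H\|<\eta,$$

*HTT with (2.8) converges R-linearly to the strict saddle $0$ from every sufficiently small $x_0=(u_0,z_0)$ with $\|z_0\|<\epsilon\|u_0\|$. All its steps satisfy the strong Wolfe conditions.*

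*Proof.* **Step 1: a periodic run.** Choose

$$0<a<\min\{\sigma,1-2\vartheta\},\qquad \frac1{1+\bar t}<b<\min\Big\{\sigma,\frac1{1+\lambda}\Big\},\qquad h=1-b.$$

Call a step *long* if $\ell_k=-a$ and *short* if $\ell_k=b$. Consider a run on $q(x)=\frac12x^THx$ along a line through $0$ in the subspace $z=0$. Since $\lambda|\ell_k|<1-\ell_k$, we have

$$d_k=-r_kg_k,\quad g_{k+1}=\ell_kg_k,\quad\alpha_k=\frac{1-\ell_k}{hr_k},\quad w_{k+1}=\|g_k\|^2\max\{r_k(1-\ell_k),1\}.$$

The quotient in (2.2) equals $(1/h-1)(1-\ell_k)/\ell_k$. Hence $t_{k+1}=0$ after a long step and $t_{k+1}=\bar t$ after a short one.

Put $r_*=(1+a+a^2)/(1+a)^2$, so that $1/(1+a)<r_*<1$. A long step from any $r_k\ge r_*$ gives

$$m_{k+1}=-\frac a{1+a},\qquad\tau_{k+1}=1,\qquad r_{k+1}=r_*. \tag{2.11}$$

A short step gives

$$m_{k+1}=\min\Big\{br_k,\frac b{1-b}\Big\}>0,\qquad r_{k+1}>\max\{1,2m_{k+1}\}.$$

Because $2b>1$ and $b/(1-b)>1/\bar t$, consecutive short steps from $r_*$ eventually produce $m>1/\bar t$, that is, $\tau<0$. Let $p$ be the least number of steps needed. These values of $m$ are continuous and strictly increasing in $b$. After decreasing $b$ slightly, still with $h=1-b$, the first $p-1$ values of $\tau$ are positive and the last is negative.

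Let one period consist of $j\ge1$ long steps followed by $p$ short steps, and put $P=j+p$. Since $r_0=1$, (2.11) gives $r_1=r_{P+1}=r_*$. Thus $(\alpha_k,\tau_{k+1},\beta_{k+1})$ is periodic for $k\ge1$. Define

$$\Lambda=\prod_{k=1}^P\ell_k,\qquad B=\prod_{k=1}^P\beta_{k+1}.$$

For $1\le k<j$ we have $\beta_{k+1}/\ell_k^2=1/(1+a+a^2)$. The other $p+1$ factors of $B/\Lambda^2$ do not depend on $j$. We fix $j$ so large that

$$\kappa:=\sqrt B/|\Lambda|<1. \tag{2.12}$$

**Step 2: the negative eigenvalue.** With these coefficients held fixed, the components of $(x_k,d_k)$ along an eigenvector with eigenvalue $\zeta$ are multiplied by

$$A_k(\zeta)=\begin{pmatrix}1&\alpha_k\\0&\beta_{k+1}\end{pmatrix}-\zeta\tau_{k+1}\begin{pmatrix}0&0\\1&\alpha_k\end{pmatrix}.$$

The product $A(\zeta)=A_P(\zeta)\cdots A_1(\zeta)$ has determinant $B$. Its trace equals $1+B$ at $\zeta=0$ and has leading term $(-\zeta)^P\prod_{k=1}^P\alpha_k\tau_{k+1}$.

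Exactly one $\tau_{k+1}$ is negative and none is zero. So the trace tends to $-\infty$ as $\zeta\to-\infty$, and it vanishes at some $\zeta=-\nu<0$. This defines $\nu$. By the Cayley-Hamilton theorem,

$$A(-\nu)^2=-BI. \tag{2.13}$$

By Step 1, $(1,-hr_*)^T$ is an eigenvector of $A(h)$ with eigenvalue $\Lambda$. Since $\det A(h)=B$, it follows that

$$(hr_*,\,1)\,A(h)=(B/\Lambda)\,(hr_*,\,1). \tag{2.14}$$

**Step 3: stability.** Write a state at the phase $k=1$ as $x=(u,z)$ and $d=(-hr_*u+\Delta,\ d^z)$. Let $A(-\nu)$ act coordinatewise on $\xi=(z,d^z)$, and put

$$|\xi|=\|\xi\|+B^{-1/2}\|A(-\nu)\xi\|,\qquad V=\frac{\|\Delta\|+|\xi|}{\|u\|}.$$

By (2.13), $|A(-\nu)\xi|=\sqrt B\,|\xi|$.

Take $\|u\|=1$ and $V$ small. Split every vector into its component along $(u,0)$ and an orthogonal remainder. This splitting is invariant under $H$. We compare the run with the run from the state projected onto this line.

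Near the periodic run, the coefficients are locally Lipschitz functions of inner products. Remainders of size $O(V)$ change these inner products by $O(V^2)$. By induction over the $P$ steps, the remainders stay $O(V)$, while the coefficients and the components along the line differ from those of the projected run by $O(V^2)$.

The projected run starts with $r=r_*+O(V)$, so its coefficients are within $O(V)$ of the periodic ones. Its last step is a long step from $r>1$, so it ends with $r=r_*$ exactly. Let $\perp$ denote the part orthogonal to $u$. Using (2.14), we obtain

$$u^+=\Lambda u+O(V),\qquad u^T\Delta^+=O(V^2),$$

$$\Delta^+_\perp=(B/\Lambda)\Delta_\perp+O(V^2),\qquad \xi^+=A(-\nu)\xi+O(V^2).$$

These estimates are uniform in $u$ by rotational symmetry. With (2.12), they give

$$V^+\le\kappa V+O(V^2),\qquad\|x^+\|/\|x\|=|\Lambda|+O(V).$$

Since $|\Lambda|<1$, the set $\Omega=\Sigma\cap\{V\le V_0\}$ satisfies the hypothesis of Lemma 2.4 for small $V_0>0$.

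On $q$, the first iteration from any $(u_0,0)\ne0$ is regular and gives $V=0$. Take $\epsilon$, $\eta$ and $\|x_0\|$ small. By (2.10) and continuity, the first iteration on $f$ then ends at a small positive multiple of a point of $\Omega$. Lemma 2.4 completes the proof. □

We now consider the Armijo-type search, which leaves no freedom in the steps. Here the iterates will zigzag along a ridge, with the safeguard active at every iteration.

Assume that $\bar t>\lambda$. Put $M=1/\lambda$ and $\theta_c=\arccos(\lambda/\bar t)$, and identify $(u,z)\in\mathbb R^2$ with $u+iz$. For $|\theta|\le\theta_c$, define

$$m=M\cos\theta,\qquad E=\bar tm-1,\qquad Z(\theta)=M(1+m)-Ee^{i\theta}=N(\theta)e^{-iK(\theta)}, \tag{2.15}$$

where $N=|Z|$ is even and $K=-\arg Z$ is odd.

We call $d_k$ *saturated* if $w_k=\lambda\|d_{k-1}\|\|g_k\|$ and $t_k=\bar t$. In that case, if $\theta=\arg(-g_k)-\arg d_{k-1}$ lies in $[-\theta_c,\theta_c]$, then (2.3) gives

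$$\|d_k\|=N(\theta)\|g_k\|,\qquad\arg d_k=\arg d_{k-1}-K(\theta). \tag{2.16}$$

Let $0<\theta<\theta_c$. Then $0<E<m$ and $m>1$. With

$$X=\operatorname{Re}Z=M+(M^2+1)\cos\theta-\bar tM\cos^2\theta,$$

we have

$$M+(M^2-M+1)\cos\theta\le X\le N<M(1+m). \tag{2.17}$$

The last inequality follows from $N^2=M^2(1+m)^2-E\big(2m(1+m)-E\big)$. Also, $0<\tan K=E\sin\theta/X<\sin\theta$. Taking the real part of $Ze^{-i\theta}$ as well, we find

$$0<K<\theta,\qquad N\cos(\theta+K)=r:=m(1+m)-E>1+m^2. \tag{2.18}$$

Put $\psi=K(\theta)/2$ and $\chi=\theta+\psi$. By (2.18), $\chi+\psi<\pi/2$. Define

$$D=(1+K')\cos2\chi-\frac{N'}N\sin2\chi,\qquad Q=\frac{2K'\sin\chi\cos(\chi+\psi)}{\sin\psi}. \tag{2.19}$$

We call $(\theta,\alpha)\in(0,\theta_c)\times\{1,\rho,\rho^2,\dots\}$ *admissible* if:

- **(A1)** $D<1$ and $0<Q<2(1+D)$;
- **(A2)** $\alpha\vartheta N<\cos\chi\cos\psi$;
- **(A3)** either $\alpha=1$, or $\vartheta<1/2\le\rho$ and $\alpha\vartheta N>\rho\cos\theta$.

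**Lemma 2.6.** *If $\bar t>\lambda$ and $\vartheta\le\lambda^2/2$, there is an admissible pair with $\alpha=1$.*

*Proof.* We have $K(0)=K(\theta_c)=0$ and $K'(0)>0$. Let $\theta^\circ\in(0,\theta_c)$ be the first zero of $K'$. At this point $Z'/Z$ is real, so

$$-\frac{N'}N=-\frac{X'}X=\frac{(M^2+1-2\bar tM\cos\theta)\sin\theta}{X}\in(0,\tan\theta).$$

Since $\theta<\chi$, it follows that at $\theta^\circ$

$$-1<\cos2\chi<D<\cos2\chi+\sin2\chi\tan\chi=1,\qquad Q=0.$$

For $0<\theta<\theta^\circ$ we have $Q>0$. Thus (A1) holds slightly to the left of $\theta^\circ$. Condition (A2) follows from (2.17) and (2.18), because

$$\frac{\cos\chi\cos\psi}N>\frac{\cos(\chi+\psi)}N=\frac r{N^2}>\frac{1+m^2}{M^2(1+m)^2}\ge\frac{\lambda^2}2.\qquad\square$$

**Lemma 2.7.** *Let $(\theta,\alpha)$ be admissible, and put*

$$\nu=\frac{2\sin\chi}{\alpha N(\theta)\sin\psi},\qquad q(u,z)=\tfrac12(hu^2-\nu z^2). \tag{2.20}$$

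*For small $h>0$, there is a set $\Omega$ satisfying the hypothesis of Lemma 2.4 for the search (2.5). Its interior contains the state in $\Sigma$ with*

$$\arg(-g)=\chi,\qquad\arg d=-\psi,\qquad\|d\|=N(\theta)\|g\|. \tag{2.21}$$

*In a run on $q$ from $\Omega$, every trial step reduces $|u|$.*

*Proof.* In this proof, regard $\chi=\arg(-g)$, $\psi=-\arg d$ and $\mu=\|d\|/\|g\|$ as variables near the values (2.21). For $h>0$ they are local coordinates on $\Sigma$.

Take a step of size $\alpha$, form a saturated direction, and apply the symmetry $z\mapsto-z$. By (2.16), the resulting map $\Phi$ is

$$\tan\chi^+=\frac{\alpha\nu\mu\sin\psi-\sin\chi}{\cos\chi-\alpha h\mu\cos\psi},\qquad\psi^+=K(\chi^+-\psi)-\psi,\qquad\mu^+=N(\chi^+-\psi).$$

These formulas, and the conditions checked below, extend continuously to $h=0$. By (2.20), the point (2.21) is then fixed by $\Phi$. We verify three facts at this fixed point.

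*The search selects $\alpha$.* A trial step $\alpha'$ passes (2.5) exactly when

$$\alpha'\mu\big(\vartheta+\tfrac12(h\cos^2\psi-\nu\sin^2\psi)\big)\le\cos(\chi+\psi).$$

At the fixed point, this reads

$$(\alpha'/\alpha)(\alpha\vartheta N-\sin\chi\sin\psi)\le\cos(\chi+\psi).$$

By (A2), $\alpha'=\alpha$ passes strictly. If $\alpha<1$, then (A3) and the identity $\cos\theta=\cos(\chi+\psi)+2\sin\chi\sin\psi$ show that every $\alpha'\ge\alpha/\rho$ fails strictly.

*The new direction is saturated.* We have $\|g^+\|=\|g\|$, $\lambda N>1$ and $d^Ty=-\alpha\nu\|d\|^2\sin^2\psi<0$. So the first entry of the maximum in (2.1) is strictly the largest.

The quotient in (2.2) equals $2\sin^2\chi+\alpha N\cos\theta$. If $\alpha=1$, it exceeds one because $N\cos\theta>m>1$. If $\alpha<1$, it exceeds one because (A3) gives $\alpha N>\cos\theta$, and $\chi>\theta$.

*The fixed point is attracting.* Write $\Phi=\Phi_2\circ\Phi_1$, where

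$$\Phi_1(\chi,\psi,\mu)=(\psi,\chi^+),\qquad\Phi_2(\psi,\chi)=\big(\chi,\ K(\chi-\psi)-\psi,\ N(\chi-\psi)\big).$$

The Jacobians of $\Phi$ and $\Phi_1\circ\Phi_2$ have the same nonzero eigenvalues. With $S=\sin2\chi$, the Jacobian of $\Phi_1\circ\Phi_2$ is

$$J=\begin{pmatrix}-(1+K')&K'\\[2pt] -S\frac{N'}N-(1+K')S\cot\psi&\ S\frac{N'}N-\cos2\chi+K'S\cot\psi\end{pmatrix}.$$

Thus $\det J=D$ and $1+\operatorname{tr}J+\det J=Q$. Condition (A1) says that $\det J<1$ and $|\operatorname{tr}J|<1+\det J$. Hence both eigenvalues lie in the open unit disk.

In a suitable norm, $\Phi$ therefore maps a small closed ball $\Omega$ about the fixed point into its interior. All the strict inequalities above hold on $\Omega$ if it is small enough. Both properties persist for small $h>0$, so $\Phi$ describes the actual iteration up to reflection.

Take $h$ so small that $h\mu<\cos\chi$ on $\Omega$. A trial step $\alpha'\le1$ then multiplies $u$ by $1-\alpha'h\mu\cos\psi/\cos\chi\in(0,1)$. Hence $|u|$ decreases geometrically, uniformly on $\Omega$, while $|z|/|u|=h\tan\chi/\nu$ stays bounded. For large even $P$, the reflections cancel and (2.9) holds. □

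It remains to reach this zigzag from the prescribed initial direction $d_0=-g_0$.

**Theorem 2.8.** *Let HTT use (2.5), and suppose that one of the following holds:*

*(i) $\bar t>\lambda$ and $\vartheta\le\lambda^2/2$;*

*(ii) $\bar t=0.3$, $\lambda=0.01$ and $\vartheta<1/2\le\rho\le0.99$.*

*Then there are a $C^\infty$ function $f(u,z)=\phi(u)-\nu z^2/2$ on $\mathbb R^2$, a closed disk $\mathcal D$, a nonempty open set $U$ and $\eta>0$ with the following property. Every $C^2$ function within $\eta$ of $f$ in $C^2(\mathcal D)$ has a nondegenerate saddle to which HTT converges R-linearly, in infinitely many steps, from every $x_0\in U$.*

*Proof.* An admissible pair exists by Lemma 2.6 in case (i), and by Proposition 3.1 below in case (ii). Fix $\theta,\psi,\chi,\nu,h$ as in Lemma 2.7.

Define $\chi_1\in(0,\psi/2)$ by $\sin\chi_1=\lambda\sin(\psi/2)$. By the intermediate value theorem, there is $\omega\in(0,\psi)$ with $\omega+K(\omega)=\psi-\chi_1$. Put $\chi_0=\chi_1+\omega$ and $\chi_2=\chi$. Since $K(\omega)<\omega$, we have $\psi/2<\chi_0<\psi$.

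We first prescribe three gradients and then construct $\phi$. Let $z_0=1$ and $\alpha_0=\alpha_1=1$. For $k=0,1,2$, let $-g_k$ have argument $\chi_k$ and imaginary part $\nu z_k$. Here $d_k$ is given by HTT, and $z_{k+1}=z_k+\operatorname{Im}d_k$ for $k=0,1$.

Since $z_1>z_0$, we have $\|g_1\|/\|g_0\|>\sin\chi_0/\sin\chi_1>M$. Therefore

$$\lambda\|d_0\|\|g_1\|>\|g_0\|^2>d_0^Ty_0.$$

Also $y_0-s_0=g_1$, so $d_1$ is saturated. By (2.16),

$$\arg d_1=\chi_0+K(\omega)=\psi,\qquad\|d_1\|=N(\omega)\|g_1\|.$$

As $\omega<\pi/4$, (2.17) gives $N(\omega)>M(M+1)/2$. Moreover, $\|g_2\|\sin\chi=\nu z_2>\nu\|d_1\|\sin\psi$. By (2.17), (2.20) and $\alpha\le1$,

$$\frac{\|g_2\|}{\|g_1\|}>\frac{2N(\omega)}{N(\theta)}>\frac{1+M}{1+M\cos\theta}>1.$$

Consequently $\lambda\|d_1\|\|g_2\|>\|g_1\|^2$, and

$$d_1^Ty_1\le\|d_1\|\big(\|g_1\|-\|g_2\|\cos\theta\big)<\lambda\|d_1\|\|g_2\|,$$

$$g_2^T(y_1-s_1)\ge\|g_2\|^2+\|g_1\|\|g_2\|\big(N(\omega)\cos\theta-1\big)>\|g_2\|^2.$$

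So $d_2$ is saturated, and $(g_2,d_2)$ satisfies (2.21).

Put $u_2=\operatorname{Re}g_2/h$, $u_1=u_2-\operatorname{Re}d_1$ and $u_0=u_1-\operatorname{Re}d_0$. Then $u_0<u_1<u_2<0$. Let $\bar u=(u_1+u_2)/2$, and choose an even $C^\infty$ function $\phi$ with

$$\phi(u)=hu^2/2\ \ \text{for }|u|\le|\bar u|,\qquad\phi'(u_k)=\operatorname{Re}g_k\ \ \text{for }k=0,1.$$

Make $\phi'$ so negative on subintervals of $(u_0,u_1)$ and $(u_1,\bar u)$ that the first two unit steps pass (2.5) strictly.

The run on $f$ from $\hat x=(u_0,z_0)$ now has the prescribed first two iterations. By Lemma 2.7, all later trial points lie in the strip where $f=q$. Hence every iteration is regular, and the run visits arbitrarily small positive multiples of interior points of $\Omega$.

Let the interior of $\mathcal D$ contain $\hat x$, all trial points of this run, and the disk of radius $|u_2|$ about $0$. By the implicit function theorem, a function close to $f$ in $C^2(\mathcal D)$ has a nondegenerate saddle $x^*$ close to $0$. Its Hessian is close to that of $q$ on the disk of radius $R=|u_2|/2$ about $x^*$.

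Fix an iteration of the unperturbed run at which the state is a multiple of an interior point of $\Omega$, with scale strictly below the bound in Lemma 2.4. By continuity over finitely many regular iterations, Lemma 2.4 applies at that iteration to every sufficiently close function and every initial state near $(\hat x,-\nabla f(\hat x))$. □

**Remark 2.9.** On $\phi(\|u\|)-\nu z^2/2$, a run stays in the plane spanned by $(u_0,0)$ and the $z$-axis. This gives an open basin in every dimension $n\ge2$. For $\vartheta\le\lambda^2/2$, the condition $\bar t\le\lambda$ in Theorem 2.2(a) is therefore necessary as well as sufficient.

## 3. Numerical verification for the published parameters

This section treats the values $\bar t=0.3$ and $\lambda=0.01$ of [1]. It requires only the evaluation of closed formulas at two angles.

**Proposition 3.1.** *For these values, an admissible pair exists whenever $\vartheta<1/2\le\rho\le0.99$.*

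*Proof.* From (2.15) and (2.18),

$$Z'=-M^2\sin\theta+(\bar tM\sin\theta-iE)e^{i\theta},\qquad\frac{Z'}Z=\frac{N'}N-iK',$$

$$\cos\chi\cos\psi=\tfrac12(\cos\theta+r/N).$$

Substitution gives Table 1. Both angles satisfy (A1).

**Table 1.** Two attracting zigzags. The first four rows are exact and the others are rounded.

| Quantity | $\cos\theta=3/5$ | $\cos\theta=4/5$ |
|---|---|---|
| $Z$ | $6089.8-13.6i$ | $8081.6-13.8i$ |
| $Z'$ | $-7972+9i$ | $-5971.8-7.6i$ |
| $N^2$ | $37085849$ | $65312449$ |
| $r$ | $3643$ | $6457$ |
| $N'/N$ | $-1.30907$ | $-0.73893$ |
| $K'$ | $0.0014456$ | $0.0022022$ |
| $\psi$ | $0.0011166$ | $0.0008538$ |
| $D$ | $0.973$ | $0.989$ |
| $Q$ | $1.24$ | $2.48$ |
| $10^5\cos\theta/N$ | $9.853$ | $9.899$ |
| $10^5\cos\chi\cos\psi/N$ | $9.838$ | $9.893$ |

Let $\alpha$ be the largest element of $\{1,\rho,\rho^2,\dots\}$ for which $W:=10^5\alpha\vartheta\le9.87$. If $\alpha=1$, the second angle gives an admissible pair.

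Otherwise $W>9.87\rho$. If $W\le9.83$, the first angle satisfies (A2) and (A3). If $W>9.83$, then $W>9.9\rho$, and the second angle satisfies them. □

For the same parameters and $\vartheta<1/2$, the Wolfe threshold is $\sigma=10/13$. The HTT experiments in [1] use $\sigma=0.009$, so they are covered by Theorem 2.2. The setting $\vartheta=0.1$, $\sigma=0.9$, used there for the competing methods, would put HTT in the range of Theorem 2.5.

## 4. Application in random initialization

A random starting point is the usual protection against strict saddles. In this section, we show that it can fail on coercive smooth functions, which satisfy the assumptions of [1].

**Corollary 4.1.** *Under the hypotheses of Theorem 2.5, let*

$$f(u,z)=\tfrac h2\|u\|^2-\tfrac\nu2z^2+z^4,\qquad(u,z)\in\mathbb R^{n-1}\times\mathbb R.$$

*There are $R,c>0$, independent of $n\ge2$, with the following property. If $x_0$ is uniform in the ball of radius $R$ about $0$, then, with probability at least $1-2e^{-cn}$, the rule (2.8) produces strong Wolfe steps and HTT converges to the saddle $0$.*

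*Proof.* The run stays in the plane spanned by $(u_0,0)$ and the $z$-axis. The case $n_+=n_-=1$ of Theorem 2.5 gives $R>0$ and $\epsilon'\in(0,1)$ such that it converges to $0$ whenever $\|x_0\|\le R$ and $|z_0|<\epsilon'\|x_0\|$.

The cap $\{z\ge\epsilon'\}$ of the unit sphere in $\mathbb R^n$ has normalized measure at most $e^{-n\epsilon'^2/2}$ [2, Lemma 2.2]. Take $c=\epsilon'^2/2$. □

The next result combines Theorem 2.8 with the outer quadratic used by Muşat and Boumal [9, Remark 6].

**Corollary 4.2.** *Under the hypotheses of Theorem 2.8, there are a coercive $F\in C^\infty(\mathbb R^2)$ with Lipschitz gradient and $\eta>0$ with the following property. On every function within $\eta$ of $F$ in the uniform $C^2$ norm, HTT with (2.5) converges to a nondegenerate saddle from every $x_0$ with $\|x_0\|\ge1$.*

*Proof.* Take $f$, $\mathcal D$ and $\hat x$ from the proof of Theorem 2.8. Let $F$ be smooth, equal to $f$ on $\mathcal D$, and equal to $\frac12\|x-\hat x\|^2$ outside a larger disk.

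Consider a perturbation of size at most $\eta\le1$ and a start with $\|x_0\|\ge R'$, where $R'$ is large. Then $x_0+d_0=\hat x+O(\eta)$, and the unit step lowers the objective by $\frac12\|d_0\|^2-O(\|d_0\|)$. Since $\vartheta<1/2$ in both cases of Theorem 2.8, this step is accepted.

From $w_1\ge\|d_0\|^2$ we get

$$|m_1|\le\frac{\|g_1\|}{\|d_0\|},\qquad\|\beta_1d_0\|\le(1+|m_1|)\frac{\|g_1\|^2}{\|d_0\|}.$$

Thus $(x_1,d_1)$ is within $O(\eta+1/R')$ of $(\hat x,-\nabla f(\hat x))$. For small $\eta$ and large $R'$, the last paragraph of the proof of Theorem 2.8 gives convergence to the saddle. Finally, replace $F(x)$ by $F(R'x)/R'^2$ and adjust $\eta$. □

## 5. Conclusions

In this work, we determined parameter thresholds beyond which the convergence theory of HTT cannot be extended to saddle avoidance. For Wolfe steps with $\vartheta<1/2$, local avoidance in the sense of density holds for all functions and all step choices exactly when $\bar t\le\max\{\lambda,(1-\sigma)/\sigma\}$. For the Armijo-type search with $\vartheta\le\lambda^2/2$, almost sure avoidance on all functions $\phi(u)-\nu z^2/2$ holds exactly when $\bar t\le\lambda$.

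Two questions remain open for the Armijo-type search. We have not shown that the basin can have positive density at the saddle. We have also proved stability under arbitrary perturbations only in two variables.

The analysis suggests a simple repair: replace $t_k$ by $\min\{t_k,1/m_k\}$ whenever $m_k>0$. This keeps $t_k\in[0,\bar t]$, so the proofs in [1] are unaffected. It also enforces $\tau_k\ge0$, so the conclusions of Theorem 2.2 then hold for all parameter values.
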